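\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\XS}{\mathcal{X}_{S,+}}

\title{A Scaling Proof of the Variance Bounds for\\ Sparse Covariance Estimation in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Schmutzhard, Hlawatsch, and Hero used reproducing kernel Hilbert spaces to bound the variance of estimators with a prescribed mean in the sparse diagonalizable covariance model. We give a short, self-contained proof of their theorem, including its equality condition. The orthogonality on which the bound rests is obtained by differentiating a polynomial more often than its degree. No reproducing kernel theory is used, and the kernel is never computed. As a by-product, we obtain the exact minimum variance of unbiased estimators of a coefficient for every sparsity degree.
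\end{abstract}

\noindent\textbf{Index Terms---}Sparsity, covariance estimation, variance bound, Bhattacharyya bound, scale family.

\section{Introduction}

Let $\y\in\mathbb{R}^M$ be an observation of a zero-mean Gaussian signal in independent white Gaussian noise of known variance $\sigma^2>0$, distributed as
\begin{equation}\label{model}
\y\sim\mathcal{N}\Big(\mathbf{0},\ \sum_{k=1}^N x_k\mathbf{C}_k+\sigma^2\mathbf{I}\Big).
\end{equation}
The $\mathbf{C}_k$ are known orthogonal projections, of ranks $r_k\ge1$, onto mutually orthogonal subspaces. The unknown vector $\x$ of signal powers has at most $S$ nonzero entries, where $1\le S\le N$:
\begin{equation}\label{sparse}
\x\in\XS\triangleq\{\x'\in\mathbb{R}_+^N : \|\x'\|_0\le S\}.
\end{equation}
This is the \emph{sparse diagonalizable covariance model} (SDCM) of Jung, Schmutzhard, Hlawatsch, and Hero \cite{JSHH}.

The question is how small the variance of an estimator can be at a point $\x_0\in\XS$ when its mean is prescribed on all of $\XS$. The main result of \cite{JSHH}, Theorem~3.1, gives a family of lower bounds in terms of derivatives of the mean, and it identifies the estimators that attain them. Its derivation relies on Parzen's theory of estimation in a reproducing kernel Hilbert space (RKHS) \cite{Parzen}. The longer treatment of the model in \cite[Sec.~6.4]{Thesis} also works in an RKHS, and we know of no published proof outside that framework.

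Here we prove the full theorem from one observation. Each derivative of the likelihood ratio that enters the bound can itself be viewed as an estimator, and its mean is a polynomial because $x_k+\sigma^2$ is a scale parameter. Comparing degrees shows that these derivatives are orthogonal, and completing a square then gives the theorem.

The ingredients have classical sources. Projection onto derivatives of the likelihood is due to Bhattacharyya \cite{Bhat}; its RKHS form is described in \cite{JSH}. For the gamma family and several others, the orthogonality of these derivatives goes back to Seth \cite{Seth} and Shanbhag \cite{Shanbhag}. Deducing it from the polynomial form of the moments is an idea that we take from Morris \cite{Morris}. In those works, the derivatives are taken at the point where the variance is measured. In the SDCM bound, the two points may differ, and the derivatives are then no longer polynomials in the data. We show that the degree argument survives, since it needs only one coordinate in which the two points agree. None of the cited results is used as a step in our proof.

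Section~\ref{sec:form} fixes the notation and establishes a differentiation formula. Section~\ref{sec:bound} completes the proof and compares it with the original one. Sections~\ref{sec:unb} and~\ref{sec:num}, which are not needed for the theorem, treat unbiased estimation and give a numerical example.

\section{Direct Formulation of Minimum-Variance Estimation}\label{sec:form}

\subsection{Estimators and Likelihood Ratio}

Fix $\x_0\in\XS$. For real functions of $\y$, write $\langle a,b\rangle\triangleq\E_{\x_0}\{ab\}$ and $\|a\|^2\triangleq\langle a,a\rangle$. The bounds apply to a vector estimator one component at a time, so we consider a scalar estimator $\hat z(\y)$. It is assumed to satisfy $\E_\x\{\hat z\}=\gamma(\x)$ on $\XS$ and to have finite variance
\begin{equation}\label{var}
v(\hat z,\x_0)=\|\hat z\|^2-\gamma^2(\x_0).
\end{equation}

Put $\theta_k\triangleq x_k+\sigma^2$, $\theta_{0,k}\triangleq x_{0,k}+\sigma^2$, and $Q_k\triangleq\frac12\y^T\mathbf{C}_k\y\ge0$. The covariance matrix in \eqref{model} acts as $\theta_k$ on the range of $\mathbf{C}_k$, and as $\sigma^2$ on the orthogonal complement of all these ranges. Hence the density of $\y$ under $\x$, divided by its density under $\x_0$, is
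\begin{equation}\label{rho}
\rho_\x=\prod_{k=1}^N\Big(\frac{\theta_{0,k}}{\theta_k}\Big)^{r_k/2}\exp\Big(\frac{Q_k}{\theta_{0,k}}-\frac{Q_k}{\theta_k}\Big).
\end{equation}
For the same reason, under $\x$ we have the \emph{scaling property}
\begin{equation}\label{scale}
Q_k=\theta_kG_k,\qquad\text{with independent }G_k\sim\tfrac12\chi^2_{r_k}.
\end{equation}
The density of $G_k$ is proportional to $g^{r_k/2-1}e^{-g}$ and does not involve $\x$.

\subsection{Derivatives of the Mean}

Let $\K\subseteq\{1,\dots,N\}$ with $|\K|\le S$, and let $\x_0^\K$ equal $\x_0$ on $\K$ and zero elsewhere. This point belongs to the box
\[
\mathcal{B}\triangleq\{\x:\ 0\le x_k<x_{0,k}+\sigma^2/3\ \text{for }k\in\K,\quad x_k=0\ \text{for }k\notin\K\}\subseteq\XS .
\]
All multi-indices $\p\in\mathbb{N}_0^N$ below are supported in $\K$. The derivatives $\partial^\p\triangleq\prod_k(\partial/\partial x_k)^{p_k}$ are taken within $\mathcal{B}$, so they are one-sided where $x_k=0$.

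By \eqref{rho}, $\partial\rho_\x/\partial x_k=\big(Q_k/\theta_k^2-r_k/(2\theta_k)\big)\rho_\x$. Induction with the product rule gives
\begin{equation}\label{poly}
\partial^\p\rho_\x=P_\p\,\rho_\x,
\end{equation}
where $P_\p$ is a polynomial in the $Q_k$ and $1/\theta_k$ that has degree $p_k$ in $Q_k$ and leading term $\prod_k(Q_k/\theta_k^2)^{p_k}$.

On $\mathcal{B}$, we have $\sigma^2\le\theta_k\le\frac43\theta_{0,k}$ for every $k$. Therefore
\[
|\partial^\p\rho_\x|\le c_\p\prod_{k=1}^N(1+Q_k)^{p_k}\,e^{Q_k/(4\theta_{0,k})},
\]
with a constant $c_\p$ independent of $\x\in\mathcal{B}$. The right side has finite norm by \eqref{scale}, because a polynomial in $G_k$ times $e^{G_k/2}$ has finite mean. By the Cauchy--Schwarz inequality, its product with any $h$ of finite norm is integrable under $\x_0$. Dominated convergence thus lets us differentiate $\E_\x\{h\}=\langle h,\rho_\x\rangle$ under the integral on $\mathcal{B}$, repeatedly and in any order. In particular, whenever $\|h\|<\infty$,
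\begin{equation}\label{diff}
\partial^\p\,\E_\x\{h\}\big|_{\x=\x_0^\K}=\langle h,w_\p\rangle,
\qquad\text{where}\quad w_\p\triangleq\partial^\p\rho_\x\big|_{\x=\x_0^\K}.
\end{equation}

The constants in \cite{JSHH} are defined as derivatives of $R(\x_1,\x_2)\triangleq\langle\rho_{\x_1},\rho_{\x_2}\rangle$. Applying \eqref{diff} first to $h=\rho_{\x_1}$ and then to $h=w_\p$ identifies them as
\begin{equation}\label{q}
q_\p\triangleq\partial_{\x_1}^\p\partial_{\x_2}^\p R(\x_1,\x_2)\big|_{\x_1=\x_2=\x_0^\K}=\|w_\p\|^2 .
\end{equation}
They are positive, since by \eqref{poly} $w_\p$ is a positive function times a nonzero polynomial in the $Q_k$.

\section{Lower Bounds on the Estimator Variance}\label{sec:bound}

We first show that $w_\p$ and $w_{\p'}$ are orthogonal for $\p\ne\p'$. After exchanging $\p$ and $\p'$ if necessary, there is a $j\in\K$ with $p_j<p_j'$. The points $\x_0^\K$ and $\x_0$ agree in coordinate $j$, so the $j$th factor of \eqref{rho} equals $1$ at $\x=\x_0^\K$. By \eqref{poly}, $w_\p$ is then a polynomial in $Q_j$:
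\[
w_\p=\sum_{m=0}^{p_j}Q_j^mA_m .
\]
Each $A_m$ is a function of the $Q_k$ with $k\ne j$ only. It is a polynomial times the bounded function $\rho_{\x_0^\K}$, and so it is integrable under every $\x$. The scaling property \eqref{scale} gives
\[
\E_\x\{w_\p\}=\sum_{m=0}^{p_j}(x_j+\sigma^2)^m\,\E\{G_j^m\}\,\E_\x\{A_m\},
\]
where $\E_\x\{A_m\}$ does not depend on $x_j$. This is a polynomial in $x_j$ of degree less than $p_j'$, so $\partial^{\p'}$ annihilates it. By \eqref{diff} with $h=w_\p$,
\begin{equation}\label{orth}
\langle w_\p,w_{\p'}\rangle=\partial^{\p'}\E_\x\{w_\p\}\big|_{\x=\x_0^\K}=0 .
\end{equation}

Now let $\p_1,\dots,\p_L$ be distinct. By \eqref{diff} with $h=\hat z$, the derivative $d_l\triangleq\partial^{\p_l}\gamma(\x_0^\K)$ exists and equals $\langle\hat z,w_{\p_l}\rangle$. For any real $a_1,\dots,a_L$, expanding with \eqref{q} and \eqref{orth} yields
\begin{equation}\label{square}
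\Big\|\hat z-\sum_{l=1}^La_lw_{\p_l}\Big\|^2
=\Big[\|\hat z\|^2-\sum_{l=1}^L\frac{d_l^2}{q_{\p_l}}\Big]+\sum_{l=1}^Lq_{\p_l}\Big(a_l-\frac{d_l}{q_{\p_l}}\Big)^2 .
\end{equation}
The term in brackets is therefore the minimum of the left side over the $a_l$. It is nonnegative, and it vanishes exactly when $\hat z$ is almost surely a linear combination of the $w_{\p_l}$. In view of \eqref{var}, we have proved the following result.

\begin{theorem}[{\cite[Theorem 3.1]{JSHH}}]\label{main}
In the SDCM, suppose that $\hat z$ has mean $\gamma(\x)$ at every $\x\in\XS$ and finite variance at $\x_0\in\XS$. Choose a set $\K\subseteq\{1,\dots,N\}$ of at most $S$ indices and distinct multi-indices $\p_1,\dots,\p_L\in\mathbb{N}_0^N$ supported in $\K$. Then, with $q_\p$ as in \eqref{q},
\begin{equation}\label{bound}
v(\hat z,\x_0)\ \ge\ \sum_{l=1}^L\frac{\big|\partial^{\p_l}\gamma(\x_0^\K)\big|^2}{q_{\p_l}}-\gamma^2(\x_0).
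\end{equation}
Equality holds if and only if, for some real constants $a_1,\dots,a_L$,
\[
\hat z(\y)=\sum_{l=1}^La_l\,\partial^{\p_l}\rho_\x(\y)\big|_{\x=\x_0^\K}\qquad\text{for almost every }\y .
\]
\end{theorem}

The statement in \cite{JSHH} is the case $|\K|=S$, with $q_{\p_l}$ denoted by $q_l(\x_0)$. Note that $\K$ need not contain $\supp(\x_0)$, that $\x_0$ may vanish at indices in $\K$, and that the differentiability of $\gamma$ has been proved rather than assumed.

The last step \eqref{square} is Bessel's inequality, which the derivation in \cite{JSHH} also uses. To reach it, that derivation needs three further ingredients.
\begin{enumerate}
\item It constructs the RKHS of $R$ and invokes Parzen's theorem, which relates the existence and minimum variance of estimators to membership and norm in that space. This step disappears here, because \eqref{square} concerns the estimator itself. For the same reason, the equality condition needs no separate argument.
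\item It quotes the fact that derivatives of $R$ lie in the RKHS and reproduce the derivatives of its elements. We use only differentiation under an integral, which also covers the boundary points.
\item It evaluates $R$ in closed form, from which the orthogonality of the derivatives is left to be verified. This calculation would remain if the argument were merely rewritten in terms of random variables. We replace it with the degree comparison \eqref{orth}, which needs neither the value of an integral nor any property of Laguerre polynomials.
\end{enumerate}

\section{Special Case: Unbiased Estimation}\label{sec:unb}

Let $\gamma(\x)=x_k$. By \eqref{scale}, the estimator $b_k\triangleq2Q_k/r_k-\sigma^2$ is unbiased, and its variance at $\x_0$ is $V_k\triangleq2\theta_{0,k}^2/r_k$. Let $W_j$ be the $j$th factor of \eqref{rho} at $x_j=0$. It is a bounded function of $Q_j$, and $W_j=1$ for $j\notin\supp(\x_0)$. From $\E\{e^{tG_j}\}=(1-t)^{-r_j/2}$ for $t<1$, we find, for any $\x$ with $x_j=0$,
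\begin{equation}\label{W}
\E_{\x_0}\{W_j\}=1,\qquad \E_{\x_0}\{W_j^2\}=\E_\x\{W_j\}=\frac1{\eta_j},
\qquad \eta_j\triangleq\Big(1-\frac{x_{0,j}^2}{\theta_{0,j}^2}\Big)^{r_j/2}.
\end{equation}
For $k\in\K$, with $\mathbf{e}_k$ the $k$th unit vector, \eqref{rho} gives
\begin{equation}\label{w1}
w_{\mathbf{0}}=\prod_{j\notin\K}W_j,\qquad w_{\mathbf{e}_k}=\frac{b_k-x_{0,k}}{V_k}\prod_{j\notin\K}W_j .
\end{equation}
By independence, Theorem~\ref{main} with $\p_1=\mathbf{0}$ and $\p_2=\mathbf{e}_k$ becomes
\[
v(\hat z,\x_0)\ge(x_{0,k}^2+V_k)\prod_{j\notin\K}\eta_j-x_{0,k}^2 .
\]
Write $\mathcal{J}\triangleq\supp(\x_0)$. If $|\mathcal{J}\cup\{k\}|\le S$, the choice $\K=\mathcal{J}\cup\{k\}$ gives the bound $V_k$, which $b_k$ attains. Otherwise $|\mathcal{J}|=S$ and $x_{0,k}=0$, and for any $j\in\mathcal{J}$ the choice $\K=\{k\}\cup(\mathcal{J}\setminus\{j\})$ gives the bound $\eta_jV_k$. Taking for $j$ the position of the smallest nonzero entry of $\x_0$ recovers \cite[Corollary~4.1]{JSHH}.

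In the second case, formula \eqref{diff} also yields the exact minimum. Consider
\begin{equation}\label{opt}
\hat x_k\triangleq b_k(1-D),\qquad D\triangleq\prod_{j\in\mathcal{J}}(1-\eta_jW_j).
\end{equation}
By independence, its mean is $x_k\big[1-\prod_{j\in\mathcal{J}}(1-\eta_j\E_\x\{W_j\})\big]$. If $\x\in\XS$ and $x_k\neq0$, then $x_j=0$ for some $j\in\mathcal{J}$, and the product vanishes by \eqref{W}. Thus $\hat x_k$ is unbiased on $\XS$.

Expanding $D$ writes $\hat x_k$ as a linear combination of the functions $b_k\prod_{j\in\mathcal{I}}W_j$ with $\emptyset\ne\mathcal{I}\subseteq\mathcal{J}$. By \eqref{w1}, such a function is $V_kw_{\mathbf{e}_k}$ for the set $\K=\{k\}\cup(\mathcal{J}\setminus\mathcal{I})$, which has at most $S$ elements. If $\hat z$ is another unbiased estimator with finite variance at $\x_0$, then $\hat z-\hat x_k$ has mean zero on $\XS$. By \eqref{diff}, it is orthogonal to each of these functions, and so
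\[
\|\hat z\|^2=\|\hat x_k\|^2+\|\hat z-\hat x_k\|^2 .
\]
Finally, \eqref{W} gives $\E_{\x_0}\{D\}=\E_{\x_0}\{D^2\}=\prod_{j\in\mathcal{J}}(1-\eta_j)$, so $\|\hat x_k\|^2=V_k(1-\E_{\x_0}\{D\})$. This establishes the following.

\begin{proposition}\label{exact}
In the SDCM, let $\|\x_0\|_0=S$ and $x_{0,k}=0$. The smallest variance at $\x_0$ among estimators of $x_k$ that are unbiased on $\XS$ is
\begin{equation}\label{min}
\frac{2\sigma^4}{r_k}\Big[1-\prod_{j\in\supp(\x_0)}(1-\eta_j)\Big].
\end{equation}
Up to null sets, \eqref{opt} is the only unbiased estimator that attains it.
\end{proposition}

For $S=1$, the estimator \eqref{opt} appears in \cite[Sec.~4]{JSHH}. The product construction for general $S$ is modeled on the solution for a sparse Gaussian \emph{mean} in \cite[Sec.~VIII]{SLGM}.

\section{Numerical Results}\label{sec:num}

To show the size of the gap between \eqref{min} and the bound $\eta_jV_k$, take $N>S=3$ and $r_j=1$ for all $j$. Let $\x_0$ have three nonzero entries, each equal to $\xi$, and let $x_{0,k}=0$. With $\mathrm{SNR}\triangleq\xi/\sigma^2$, every $j\in\supp(\x_0)$ has $\eta_j=\eta\triangleq\sqrt{1+2\,\mathrm{SNR}}/(1+\mathrm{SNR})$. The table lists both quantities divided by $V_k$.

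\begin{center}
\begin{tabular}{l|ccccc}
SNR [dB] & $-10$ & $0$ & $10$ & $20$ & $30$\\ \hline
Lower bound, $\eta$ & 0.996 & 0.866 & 0.417 & 0.140 & 0.045\\
Minimum variance, $1-(1-\eta)^3$ & 1.000 & 0.998 & 0.801 & 0.365 & 0.128
\end{tabular}
\end{center}

\noindent The bound is nearly exact at low SNR. As the SNR grows, $\eta\to0$, and the ratio of the minimum variance to the bound tends to $S=3$.

\section{Conclusion}

The variance bounds of \cite{JSHH} and their equality condition follow from differentiation under an integral, a comparison of polynomial degrees, and the completion of a square. Sparsity enters only through the directions in which the prescribed mean can be differentiated. Applying the same differentiation formula to several index sets at once determines the best unbiased estimator of each coefficient at a given point.

\end{document}
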